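# MERGING AND RIGIDITY OF MATRICES OF CORRELATION-BASED MEASURES OF CONCORDANCE

Claude

*Autonomous unpublished manuscript*

**Abstract.** A matrix of pairwise measures of concordance is usually regarded as a coarse summary of a copula. We show that it can determine almost everything. Let $G$ be a non-degenerate symmetric distribution with finite variance which is not a normal variance mixture. To any random vector with margins $G$ one can add finitely many components with margin $G$ so that the resulting correlation matrix determines the distribution of the original vector to any prescribed accuracy, up to mixing with its reflection. In particular, a Spearman's rho matrix can force some of its variables to be nearly independent. We use this to decide when two compatible matrices of $G$-transformed rank correlations which agree on their common variables can be merged into one compatible matrix. The largest overlap for which this is always possible is infinite for normal variance mixtures, three for Blomqvist's beta, and one for every other $G$. For Spearman's rho we give an explicit counterexample with eleven variables, two of which are shared. Finally, a family of copulas which attains all compatible matrices in all dimensions and is closed under taking margins exists only for normal variance mixtures. For Spearman's rho, such a family exists up to dimension three and no further.

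**Keywords.** Transformed rank correlation coefficients, compatibility, attainability, matrix completion, block matrices, normal variance mixtures, closure under margins.

## 1 Introduction

Dependence models in insurance and risk management are often specified through a matrix of pairwise measures of concordance. Since Embrechts et al. (2002), two problems have been studied for such a matrix: whether it is *compatible*, that is, realized by some copula, and how to construct a copula which *attains* it. Hofert and Koike (2019) treat both for the $G$-transformed rank correlation coefficients
$$\kappa_G(C)=\rho\bigl(G^{-1}(U_1),G^{-1}(U_2)\bigr),\qquad (U_1,U_2)\sim C,$$
where $\rho$ is Pearson's correlation coefficient. They show that $\kappa_G$ is a measure of concordance in the sense of Scarsini (1984) exactly when $G$ is *concordance inducing*, that is, non-degenerate and symmetric with finite variance. The uniform, symmetric Bernoulli and normal distributions give Spearman's rho, Blomqvist's beta and van der Waerden's coefficient.

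The compatible matrices form the cut polytope for Blomqvist's beta and the set of all correlation matrices for van der Waerden's coefficient; see Hofert and Koike (2019). Kendall's tau also leads to the cut polytope; see McNeil et al. (2022). Every $d\times d$ correlation matrix is a Spearman's rho matrix if and only if $d\le 9$; see Devroye and Letac (2015), Wang et al. (2019) and Wang and Zhang (2026), and also Phillips (2026).

These results concern one matrix at a time. In practice, different business lines may supply matrices for overlapping groups of risks, and these have to be merged. For Pearson's correlation coefficient, two matrices which agree on the overlap can always be merged; see Grone et al. (1984). For the cut polytope this holds if at most three variables are shared; see Barahona (1983). Two copulas with the same margin on the overlap can also always be merged. The issue for a general $\kappa_G$ is therefore how strongly a matrix restricts the margins of the copulas which attain it.

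The same issue arises for attainability. Gauss copulas are convenient because the model for a subportfolio depends only on the corresponding submatrix. One would like a family with this property which attains every Spearman's rho matrix.

We answer the following questions for all concordance-inducing $G$:

1) How much can a matrix say about the margins of the copulas which attain it? Unless $G$ is a normal variance mixture, a suitable matrix determines any given joint distribution of transformed ranks to arbitrary accuracy, up to mixing with its reflection. (See Section 2.)
2) For which overlaps can two compatible matrices always be merged? The two positive results above turn out to be the only exceptions. In all other cases merging can fail for two shared variables. (See Section 3.)
3) Can all compatible matrices be attained by a family of copulas which is closed under taking margins? This is possible if and only if $G$ is a normal variance mixture. (See Section 4.)

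## 2 Rigidity of compatible matrices

### 2.1 Definitions and notation

Throughout, $G$ is concordance inducing. Since $\kappa_G$ is invariant under location-scale transforms, we assume that $G$ has mean zero and variance one. Its characteristic function $\varphi$ is then real and even.

Let $\mathcal F_d(G)$ be the set of distributions on $\mathbb R^d$ with all margins equal to $G$. The *score distribution* of a copula $C$ is the law of $(G^{-1}(U_1),\dots,G^{-1}(U_d))$ for $\boldsymbol U\sim C$. Every element of $\mathcal F_d(G)$ is a score distribution, so the $\kappa_G$-compatible matrices are the correlation matrices of the elements of $\mathcal F_d(G)$. We say that a random vector *realizes* $P$ if it has margins $G$ and correlation matrix $P$.

We write $W_2$ for the quadratic Wasserstein distance. Convergence in $W_2$ is equivalent to weak convergence together with convergence of second moments; see Villani (2009, Theorem 6.9). Hence $W_2$ metrizes weak convergence on $\mathcal F_d(G)$, this set is compact, and so is the set of compatible $d\times d$ matrices.

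For $\boldsymbol Y\sim\mu$, let $\check\mu$ be the law of $-\boldsymbol Y$, and let
$$[\mu,\check\mu]=\{p\mu+(1-p)\check\mu:0\le p\le 1\}.$$
We call $\mu$ *radially symmetric* if $\mu=\check\mu$. For copulas, the counterpart of $\check\mu$ is the survival copula $\check C$.

**Definition 1 (Normal variance mixture).** $G$ is a *normal variance mixture* if it is the law of $\sqrt\Lambda Z$, where $Z\sim\mathrm N(0,1)$ and $\Lambda\ge0$ are independent.

In this case every correlation matrix $P$ is realized by $\sqrt\Lambda\boldsymbol Z$ with $\boldsymbol Z\sim\mathrm N_d(\boldsymbol 0,P)$. Examples are the normal, Laplace and Student's $t$ distributions. No $G$ with bounded support is a normal variance mixture.

Two facts will be used for Spearman's rho, where $G=\mathrm U(-\sqrt3,\sqrt3)$; see Wang et al. (2019, Theorem 2.2 and Lemma 2.5).

- If $\boldsymbol X$ realizes $LL^\top$ and $L$ has full column rank, then $\boldsymbol X=L\boldsymbol V$ for a centered $\boldsymbol V$ with identity covariance matrix.
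- If $\boldsymbol V$ is uniform on the sphere of radius $\sqrt3$ in $\mathbb R^3$, then $\boldsymbol a^\top\boldsymbol V\sim G$ for every unit vector $\boldsymbol a$ (Archimedes' theorem). Thus every correlation matrix of rank at most three is a Spearman's rho matrix.

### 2.2 Matrices which determine a margin

We start with an example. It uses a fourth-moment identity of the kind by which Wang et al. (2019) prove incompatibility.

**Example 1 (A Spearman's rho matrix which forces a singular component).** Let $s,c>0$ satisfy $s^2+c^2=1$ and $s^2c^2=1/5$. The six linear forms $sx_1\pm cx_2$, $sx_2\pm cx_3$, $sx_3\pm cx_1$ correspond to the axes of an icosahedron. Their fourth powers sum to
$$2(s^4+c^4)\sum_i x_i^4+12s^2c^2\sum_{i<j}x_i^2x_j^2=\tfrac65\,(x_1^2+x_2^2+x_3^2)^2. \tag{1}$$
Let $P$ be the $10\times10$ Gram matrix of the coefficient vectors of
$$sx_1\pm cx_2,\qquad sx_2\pm cx_j,\qquad sx_j\pm cx_1,\qquad j=3,4. \tag{2}$$
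This is a Spearman's rho matrix. To realize it, evaluate (2) at $\boldsymbol V$, where $(V_1,V_2,V_3)$ is uniform on the sphere of radius $\sqrt3$ and $V_4$ is $V_3$ times an independent fair sign.

Conversely, every realization of $P$ arises by evaluating (2) at a centered $\boldsymbol V$ with covariance matrix $I_4$. The fourth moment of $G$ is $9/5$. By (1), the variable $V_1^2+V_2^2+V_j^2$ has second moment $9$ for $j=3,4$. Its mean is $3$, so it is constant, and $|V_3|=|V_4|$ almost surely. Since $\mathbb E(V_3V_4)=0$, we have $\mathbb P(V_3=V_4)>0$. Thus, in every realization of $P$, the components $sV_2+cV_3$ and $sV_2+cV_4$ coincide with positive probability.

The main result of this section shows that, approximately, any dependence structure can be forced in this way.

**Theorem 1 (Rigidity).** *Suppose that $G$ is not a normal variance mixture. For every $k\in\mathbb N$, $\mu\in\mathcal F_k(G)$ and $\varepsilon>0$ there exist $d\ge k$ and a $\kappa_G$-compatible $d\times d$ matrix $P$ with the following properties.*

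1) *Every element of $[\mu,\check\mu]$ is the law of $(X_1,\dots,X_k)$ for some realization $\boldsymbol X$ of $P$.*
2) *For every realization $\boldsymbol X$ of $P$, the law of $(X_1,\dots,X_k)$ is within $W_2$-distance $\varepsilon$ of $[\mu,\check\mu]$.*

*If $G$ is also continuous and $C$ is the copula of $\mu$, then $P$ can be chosen so that, for every copula attaining $P$, the margin of the first $k$ components is uniformly within $\varepsilon$ of $pC+(1-p)\check C$ for some $p\in[0,1]$.*

The proof needs the following lemma, which is proved in Appendix A. It is a limiting form of a known fact about the smoothing transform, namely that its fixed points with finite variance are normal variance mixtures outside degenerate cases; see Durrett and Liggett (1983) and Alsmeyer and Meiners (2013).

**Lemma 1 (Random linear forms which reproduce $G$).** *Suppose that $G$ is not a normal variance mixture. For each $n$, let $(T_{n1},\dots,T_{nn})$ be a random vector with $\mathbb E\sum_jT_{nj}^2=1$. If $\mathbb E\prod_j\varphi(tT_{nj})\to\varphi(t)$ for all $t\in\mathbb R$, then $\max_j|T_{nj}|\to1$ in probability.*

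Steps 1 and 2 below compare permuted scores with independent ones, as in Hájek (1961). This controls a typical component of a large matrix. Step 3 is needed to control the $k$ prescribed components.

*Proof of Theorem 1.* We write $\|\cdot\|$ for $L^2$-norms of scalar or vector-valued functions. Choose a Borel function $\boldsymbol f=(f_1,\dots,f_k)$ on $(0,1]$ whose law under Lebesgue measure is $\mu$. For $n\in\mathbb N$ let $\Delta_j=(\frac{j-1}n,\frac jn]$. For a permutation $\pi$ of $\{1,\dots,n\}$, let $\tau_\pi$ be the map which translates each $\Delta_j$ onto $\Delta_{\pi(j)}$.

Let $P_n$ be the Gram matrix in $L^2(0,1]$ of the $k\,n!$ functions $f_i\circ\tau_\pi$, with those for $\pi=\mathrm{id}$ listed first. These functions form a random vector which realizes $P_n$. Multiplying it by an independent sign, equal to $1$ with probability $p$, shows that $P_n$ has Property 1).

For each $n$, let $(X_{i,\pi})$ be an arbitrary realization of $P_n$, and put $\boldsymbol X_{\mathrm{id}}=(X_{1,\mathrm{id}},\dots,X_{k,\mathrm{id}})$. The dependence on $n$ is suppressed. We will find $p_n\in[0,1]$ such that
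$$\mathbb Eh(\boldsymbol X_{\mathrm{id}})-p_n\int h\,\mathrm d\mu-(1-p_n)\int h\,\mathrm d\check\mu\to0 \tag{3}$$
for every bounded $1$-Lipschitz function $h$.

*Step 1: Linear structure.* Since the Gram matrices agree, $f_i\circ\tau_\pi\mapsto X_{i,\pi}$ extends to a linear isometry $T$ on the span of these functions. Enlarge this span by the indicators $\mathbf 1_{\Delta_j}$. Extend $T$ isometrically by sending an orthonormal basis of the added orthogonal complement to independent standard normal variables, independent of $(X_{i,\pi})$. The variables $T_j=T\mathbf 1_{\Delta_j}$ satisfy
$$\mathbb E(T_jT_l)=\tfrac1n\mathbf 1_{\{j=l\}}.$$

Let $\boldsymbol f^{(n)}$ be the step function obtained by averaging $\boldsymbol f$ over each $\Delta_j$. Then $\delta_n=\|\boldsymbol f-\boldsymbol f^{(n)}\|\to0$. Let $\alpha_j$ be the average of $f_1$ over $\Delta_j$. For $\boldsymbol z\in\mathbb R^n$, let $G_{\boldsymbol z}$ denote the empirical distribution of $z_1,\dots,z_n$. Note that $W_2(G_{\boldsymbol\alpha},G)\le\delta_n$.

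Given $\boldsymbol z$, choose $\pi$ so that $(\alpha_{\pi(j)})$ is ordered in the same way as $(z_j)$. Since $T$ is an isometry,
$$\Bigl\|\sum_jz_jT_j-X_{1,\pi}\Bigr\|\le\Bigl(\frac1n\sum_j(z_j-\alpha_{\pi(j)})^2\Bigr)^{1/2}+\delta_n=W_2(G_{\boldsymbol z},G_{\boldsymbol\alpha})+\delta_n .$$
As $X_{1,\pi}\sim G$, we obtain
$$\Bigl|\mathbb Ee^{it\sum_jz_jT_j}-\varphi(t)\Bigr|\le|t|\bigl(W_2(G_{\boldsymbol z},G)+2\delta_n\bigr),\qquad \boldsymbol z\in\mathbb R^n,\ t\in\mathbb R. \tag{4}$$

*Step 2: One coefficient dominates.* Call a sequence of deterministic vectors $\boldsymbol m=\boldsymbol m^{(n)}\in[-1,1]^n$ *balanced* if $\sum_jm_j=0$ for all $n$. Fix such a sequence and an odd Borel function $w:\mathbb R\to[-1,1]$. Let $\xi_1,\dots,\xi_n$ be independent of each other and of $(T_j)$, with
$$\xi_j\sim(1+m_jw(x))\,G(\mathrm dx).$$
These laws average to $G$, so $G_{\boldsymbol\xi}(x)$ has mean $G(x)$ and variance at most $1/n$. The $\xi_j^2$ are independent, with a common law which has mean one and does not depend on $n$. Hence $W_2(G_{\boldsymbol\xi},G)\to0$ in probability. Conditioning on $\boldsymbol\xi$ and using (4) and bounded convergence gives
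$$\mathbb Ee^{it\sum_j\xi_jT_j}\to\varphi(t),\qquad t\in\mathbb R. \tag{5}$$

For $w=0$, this is the hypothesis of Lemma 1, so $\max_j|T_j|\to1$ in probability. Let $J$ be the first index at which $|T_j|$ is maximal, let $S\in\{-1,1\}$ be the sign of $T_J$ (with $S=1$ if $T_J=0$), and put $R_j=T_j-S\mathbf 1_{\{J=j\}}$. By Fatou's lemma,
$$\mathbb E\sum_jR_j^2=2-2\,\mathbb E\max_j|T_j|\to0. \tag{6}$$
Moreover, $J$ is asymptotically uniform. Indeed, $\mathbb ET_j^2=1/n$ and the Cauchy–Schwarz inequality give
$$\sum_j\Bigl|\mathbb P(J=j)-\frac1n\Bigr|\le\mathbb E\sum_j|R_j|\,\bigl|T_j+S\mathbf 1_{\{J=j\}}\bigr|\le2\Bigl(\mathbb E\sum_jR_j^2\Bigr)^{1/2}\to0. \tag{7}$$

*Step 3: The remainder has no drift.* We claim that, for every balanced sequence $\boldsymbol m$,
$$D_n:=\sum_jm_jR_j\to0\ \text{ in probability},\qquad\text{and}\qquad \mathbb EM_n\to0\ \text{ for } M_n:=Sm_J. \tag{8}$$
This does not follow from (6) alone, since the Euclidean norm of $\boldsymbol m$ may be of order $\sqrt n$.

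We have $|M_n|\le1$ and $\|D_n+M_n\|=\|\sum_jm_jT_j\|\le1$, so $(D_n,M_n)$ is tight. Let $(D,M)$ be any subsequential limit in distribution. It suffices to show that $D=0$ and $\mathbb EM=0$. Put
$$\psi(u)=\mathbb Ee^{iuD},\quad\chi(u)=\mathbb E(Me^{iuD}),\quad\theta(w)=\int xw(x)\,G(\mathrm dx),\quad\hat w(t)=\int\sin(tx)w(x)\,G(\mathrm dx).$$
With $\xi_j$ as in Step 2, we have $\mathbb E\xi_j=\theta(w)m_j$ and
$$\sum_j\xi_jT_j=S\xi_J+\theta(w)D_n+\sum_jR_j(\xi_j-\mathbb E\xi_j).$$
The last sum has second moment at most $\mathbb E\sum_jR_j^2$, which tends to zero. Conditionally on $(T_j)$, the variable $S\xi_J$ has characteristic function $\varphi(t)+iM_n\hat w(t)$. Passing to the limit in (5) yields
$$\varphi(t)\bigl(1-\psi(t\theta(w))\bigr)=i\,\hat w(t)\,\chi(t\theta(w)) \tag{9}$$
for all $t$ and all odd $w$ with $|w|\le1$.

Suppose that $\mathbb P(D\ne0)>0$. Then there is a sequence $u_l\downarrow0$ with $\psi(u_l)\neq1$. Let $\theta(w)>0$, which holds for example for $w=\operatorname{sign}$, and let $t\ge u_l/\theta(w)$. Applying (9) to $\lambda w$ with $\lambda=u_l/(t\theta(w))\le1$ gives
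$$t\varphi(t)=K_l\,\frac{\hat w(t)}{\theta(w)},\qquad\text{where}\quad K_l=\frac{iu_l\chi(u_l)}{1-\psi(u_l)}.$$
The number $K_l$ depends on neither $t$ nor $w$. Taking one $t>0$ with $\varphi(t)\ne0$ shows that $K_l$ is eventually equal to a constant $K\ne0$. Therefore
$$\frac{\hat w(t)}{\theta(w)}=\frac{t\varphi(t)}K\qquad\text{for all }t>0\text{ and all }w\text{ with }\theta(w)>0. \tag{10}$$

A finite odd signed measure is determined by its sine transform. So the measure $w(x)G(\mathrm dx)/\theta(w)$ is the same for all these $w$. Taking $w(x)=\operatorname{sign}(x)\mathbf 1_{\{|x|\in E\}}$ shows that $(0,\infty)$ cannot contain two disjoint Borel sets $E$ of positive $G$-measure. Thus $G$ is concentrated on $\{-x_0,0,x_0\}$ for some $x_0>0$. Then $\varphi(2\pi l/x_0)=1$ for all $l\in\mathbb N$, and the right-hand side of (10) is unbounded in $t$. This contradicts $|\hat w|\le1$.

Hence $D=0$. Now (9) reads $\hat w(t)\,\mathbb EM=0$, and $w=\operatorname{sign}$ gives $\mathbb EM=0$. This proves (8).

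*Step 4: Conclusion.* Let $p_n=\mathbb P(S=1)$ and $\eta>0$. Choose a bounded function $\boldsymbol g:(0,1]\to\mathbb R^k$ with mean zero and $\|\boldsymbol f-\boldsymbol g\|\le\eta$. Let $\boldsymbol a_j$ be its average over $\Delta_j$ and $\boldsymbol g^{(n)}$ the corresponding step function. Then
$$\Bigl\|\boldsymbol X_{\mathrm{id}}-\sum_jT_j\boldsymbol a_j\Bigr\|=\|\boldsymbol f-\boldsymbol g^{(n)}\|\le\delta_n+\eta .$$
Each coordinate of $(\boldsymbol a_j)_j$ is a fixed multiple of a balanced sequence. By (8), $\sum_jT_j\boldsymbol a_j-S\boldsymbol a_J\to0$ in probability.

Write $h=h_e+h_o$ with $h_e$ even and $h_o$ odd. Apply (7) to $h_e$, and apply the second part of (8) to the centered values of $h_o(\boldsymbol a_j)$. This gives
$$\mathbb Eh(S\boldsymbol a_J)=\mathbb Eh_e(\boldsymbol a_J)+\mathbb E\bigl(Sh_o(\boldsymbol a_J)\bigr)=\frac1n\sum_j\bigl(h_e(\boldsymbol a_j)+(2p_n-1)h_o(\boldsymbol a_j)\bigr)+o(1).$$
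The average on the right equals $p_n\int_0^1h(\boldsymbol g^{(n)})+(1-p_n)\int_0^1h(-\boldsymbol g^{(n)})$. Hence the left-hand side of (3) is at most $2\eta+o(1)$ in absolute value. Since $\eta$ is arbitrary, (3) follows.

By (3), every subsequence of the laws of $\boldsymbol X_{\mathrm{id}}$ has a further subsequence converging to an element of $[\mu,\check\mu]$. The realizations were arbitrary, so $P_n$ has Property 2) for all large $n$. If $G$ is continuous, weak convergence of score distributions implies uniform convergence of their copulas, which gives the last assertion. ∎

**Remark 1 (Sharpness).** The set $[\mu,\check\mu]$ cannot be reduced, since multiplying a realization by an independent sign gives another realization. For radially symmetric $\mu$ it is a single point. This covers the independence copula and all Gauss and $t$ copulas.

The assumption on $G$ cannot be dropped either. If $G$ is a normal variance mixture, every $P$ has the realization $\sqrt\Lambda\boldsymbol Z$, so no other margin can be forced.

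## 3 Merging of compatible blocks

For a matrix $P$ and an index set $A$, let $P_A$ be the corresponding principal submatrix.

**Definition 2 (Merging number).** Let $P'$ and $P''$ be $\kappa_G$-compatible matrices, indexed by finite sets $A$ and $B$, with $P'_{A\cap B}=P''_{A\cap B}$. They *can be merged* if there is a $\kappa_G$-compatible matrix $P$ indexed by $A\cup B$ with $P_A=P'$ and $P_B=P''$. The *merging number* $\omega(G)$ is the supremum of all $k$ such that every such pair with $|A\cap B|\le k$ can be merged.

The entries of $P$ between $A\setminus B$ and $B\setminus A$ may be chosen freely. Two matrices can be merged if and only if they have realizations with the same law on $A\cap B$. For the "if" part, take the remaining components to be conditionally independent given the shared ones. We refer to this as *gluing*.

### 3.1 Two blocks

**Example 2 (Two Spearman's rho matrices which cannot be merged).** Let $P'$ be the $10\times10$ matrix of Example 1. Let $Y_1$ and $Y_2$ be the components belonging to $sx_2+cx_3$ and $sx_2+cx_4$; their correlation is $s^2$. Add one new variable $Y_3$, and specify for $(Y_1,Y_2,Y_3)$ the matrix
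$$P''=\begin{pmatrix}1&s^2&c/\sqrt2\\ s^2&1&-c/\sqrt2\\ c/\sqrt2&-c/\sqrt2&1\end{pmatrix}.$$
This is the Gram matrix of the two forms above and $(x_3-x_4)/\sqrt2$, so it is a Spearman's rho matrix. Every realization of $P''$ satisfies $Y_1-Y_2=\sqrt2\,cY_3$, and hence $\mathbb P(Y_1=Y_2)=0$. Every realization of $P'$ has $\mathbb P(Y_1=Y_2)>0$. Thus $P'$ and $P''$ cannot be merged.

The example has eleven variables. At least ten are needed, because a positive semi-definite completion always exists and is compatible for $d\le9$. The incompatible $10\times10$ matrix of Wang and Zhang (2026), in which four variables sum to zero, yields an example with ten variables of which three are shared.

**Theorem 2 (The merging number is one, three or infinite).** *For every concordance-inducing $G$,*
$$\omega(G)=\begin{cases}\infty,&\text{if }G\text{ is a normal variance mixture},\\ 3,&\text{if }G\text{ is a two-point distribution, that is, }\kappa_G\text{ is Blomqvist's beta},\\ 1,&\text{otherwise}.\end{cases}$$

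*Proof.* All realizations have margins $G$, so gluing gives $\omega(G)\ge1$. The first two cases are essentially known, by Grone et al. (1984) and Barahona (1983), and we include the short arguments.

Let $G$ be a normal variance mixture. Gluing $\mathrm N(\boldsymbol 0,P')$ and $\mathrm N(\boldsymbol 0,P'')$ gives a correlation matrix which extends $P'$ and $P''$. Every correlation matrix is compatible, so $\omega(G)=\infty$.

Let $G$ be uniform on $\{-1,1\}$. Every compatible matrix has a radially symmetric realization. For $k\le3$, a radially symmetric law on $\{-1,1\}^k$ with correlations $\rho_{ij}$ has probability mass function
$$2^{-k}\Bigl(1+\sum_{i<j}\rho_{ij}x_ix_j\Bigr). \tag{11}$$
Gluing therefore gives $\omega(G)\ge3$. For the upper bound, consider uncorrelated $X_1,\dots,X_4$, and let $P'$ and $P''$ be the correlation matrices obtained by appending
$$X_5=\tfrac12(X_1+X_2+X_3+X_4)\qquad\text{and}\qquad X_6=\tfrac12(X_1+X_2+X_3-X_4),$$
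respectively. Each matrix forces its linear relation. For signs $X_1,\dots,X_4$, we have $X_5\in\{-1,1\}$ exactly when $X_1X_2X_3X_4=-1$, and $X_6\in\{-1,1\}$ exactly when $X_1X_2X_3X_4=1$. The uniform distributions on these two sets of sign vectors show that $P'$ and $P''$ are compatible. The two sets are disjoint, so the matrices cannot be merged.

In the remaining case, $|Y|$ is non-degenerate for $Y\sim G$. Let $\mu'=G\otimes G$, and let $\mu''$ be the law of $(Y,SY)$ for an independent fair sign $S$. Both laws are radially symmetric and have correlation zero. They differ, since only under $\mu''$ are the absolute values of the two components almost surely equal.

Apply Theorem 1 to $\mu'$ and $\mu''$ with $\varepsilon<W_2(\mu',\mu'')/2$. We obtain compatible matrices $P'$ and $P''$, both with leading block $I_2$. Let them share exactly their first two indices. In a realization of a merged matrix, the law of the shared pair would be within $\varepsilon$ of both $\mu'$ and $\mu''$, which is impossible. ∎

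**Remark 2 (Positive definite counterexamples).** The failure is not caused by singularity of the matrices. By compactness, the pairs of given dimensions which can be merged form a closed set. If $P'$ and $P''$ cannot be merged, then neither can $(1-\delta)P'+\delta I$ and $(1-\delta)P''+\delta I$ for small $\delta>0$. These matrices are compatible and positive definite, and they agree on the overlap.

### 3.2 Several blocks

Consider finitely many groups and finitely many common risks. A *pattern* is the bipartite graph which joins each group to the common risks it contains. Each group may also contain any finite number of risks of its own.

We call a pattern *safe* if, whatever the numbers of own risks, any compatible matrices for the groups which agree on all overlaps are submatrices of one compatible matrix. The analogous question for distributions was settled by Vorob'ev (1962).

**Corollary 1 (Safe patterns).** *Suppose that $G$ is neither a normal variance mixture nor a two-point distribution. Then a pattern is safe if and only if it is a forest.*

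*Proof.* In a forest, the groups can be ordered so that each shares at most one risk with the union of its predecessors. They can then be glued successively.

Otherwise, take a shortest cycle. If it has length four, two groups share two risks. Assign to these groups the matrices from the last part of the proof of Theorem 2, using own risks for the remaining indices, and set all other off-diagonal entries to zero. The resulting matrices are compatible and agree on overlaps, but have no compatible common extension.

If the cycle is longer, it passes through risks $i_1,\dots,i_l$ with $l\ge3$. By minimality, no group contains three of them. Set $\rho_{i_1i_2}=\dots=\rho_{i_{l-1}i_l}=1$ and $\rho_{i_li_1}=-1$, and set all other off-diagonal entries within groups to zero. Each group then has at most one correlated pair, so its matrix is compatible. A joint realization would satisfy $X_{i_1}=-X_{i_1}$, which is impossible. ∎

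## 4 Attainability by families closed under margins

We first note that a class of copulas which attains all compatible matrices must be very large.

**Corollary 2 (Attaining classes have dense margins).** *Suppose that $G$ is continuous and not a normal variance mixture. If a class of copulas attains every $\kappa_G$-compatible matrix in every dimension, then every radially symmetric copula is a uniform limit of margins of its members.*

This is immediate from Theorem 1.

**Example 3 (Exchangeable pairs do not suffice).** The copula with density $1+\sin(2\pi u)\sin(4\pi v)$ is radially symmetric but not exchangeable. Exchangeability is preserved under limits. Hence some Spearman's rho matrix is not attained by any copula whose bivariate margins are all exchangeable. This excludes elliptical copulas, hierarchical Archimedean copulas, the Bernoulli construction of Hofert and Koike (2019, Section 3.4), and all mixtures of these.

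We now ask whether the model for $k$ risks can be chosen from their $k\times k$ matrix alone.

**Definition 3 (Consistent rule).** Let $k\ge2$. A *$k$-rule* assigns a $k$-copula $C_Q$ to each compatible $k\times k$ matrix $Q$. It is *consistent* if every compatible matrix $P$ of every dimension $d\ge k$ is attained by a copula whose margin on each set $A$ of $k$ indices, taken in increasing order, is $C_{P_A}$.

No continuity or measurability in $Q$ is assumed.

**Theorem 3 (Existence of consistent rules).** *For $k\ge2$, a consistent $k$-rule exists if and only if $k\le\omega(G)$. In particular:*

1) *One family of bivariate copulas, parametrized by the value of $\kappa_G$, can supply all bivariate margins for all compatible matrices if and only if $G$ is a normal variance mixture or a two-point distribution.*
2) *A family $(C_P)$, indexed by the compatible matrices of all dimensions, such that $C_P$ attains $P$ and has margin $C_{P_A}$ on every $A$, exists if and only if $G$ is a normal variance mixture.*

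*Proof.* Suppose that $k>\omega(G)$. Then some pair $P',P''$ with at most $k$ shared indices cannot be merged. By adding shared variables which are uncorrelated with all others, we may assume that exactly $k$ indices are shared. List them first, in the same order, in both matrices. A consistent $k$-rule would give attaining copulas with the same margin on the overlap, and gluing would merge $P'$ and $P''$. So no such rule exists.

For the converse, associate with a realization $\boldsymbol X$ the copula of
$$U_i=G(X_i-)+V_i\bigl(G(X_i)-G(X_i-)\bigr),$$
where the $V_i$ are standard uniform and independent of each other and of $\boldsymbol X$. Then $U_i\sim\mathrm U(0,1)$ and $G^{-1}(U_i)=X_i$ almost surely; see Rüschendorf (2009). This construction commutes with taking margins.

For a normal variance mixture, apply it to $\sqrt\Lambda\boldsymbol Z$ with $\boldsymbol Z\sim\mathrm N_d(\boldsymbol 0,P)$. This gives a family as in 2), and hence a consistent $k$-rule for every $k$. For a two-point distribution, apply it to any radially symmetric realization of $P$. By (11), its margins of dimension at most three depend only on the corresponding submatrices. Statements 1) and 2) now follow from Theorem 2. ∎

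For Spearman's rho, closure under margins fails long before the compatible matrices differ from the correlation matrices. The proof shows that a family closed under margins must be elliptical in dimension three. Consistency within elliptical families was studied by Kano (1994).

**Proposition 1 (The threshold for Spearman's rho).** *Let $d\ge2$. There is a family $(C_P)$, indexed by the Spearman's rho matrices of dimension at most $d$, such that $C_P$ attains $P$ and has margin $C_{P_A}$ on every $A$, if and only if $d\le3$.*

*Proof.* For $d\le3$, write $P=LL^\top$ where $L$ has three columns. Let $C_P$ be the copula of $L\boldsymbol V$, with $\boldsymbol V$ uniform on the sphere of radius $\sqrt3$ in $\mathbb R^3$. By rotation invariance, $C_P$ depends only on $P$, and so the family is closed under margins.

Now suppose that such a family exists for some $d\ge4$. For an invertible $3\times3$ matrix $L$ with unit rows, let $\nu_L$ be the law of $L^{-1}\boldsymbol Y$, where $\boldsymbol Y$ follows the score distribution of $C_{LL^\top}$.

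Let $\boldsymbol a_1,\dots,\boldsymbol a_4$ be unit vectors in $\mathbb R^3$ such that the first three and the last three are the rows of invertible matrices $L$ and $L'$. Their Gram matrix $P$ is compatible, and the score vector of $C_P$ has the form $(\boldsymbol a_i^\top\boldsymbol V)_{i\le4}$. Closure under margins gives both $\boldsymbol V\sim\nu_L$ and $\boldsymbol V\sim\nu_{L'}$. Hence $\nu_L=\nu_{L'}$.

Any two ordered bases of unit vectors can be joined by a sequence of unit vectors in which every three consecutive ones are linearly independent; it suffices to insert three generic vectors between them. Thus $\nu_L=\nu_{I_3}$ for all $L$. For orthogonal $L$, this says that the score distribution of $C_{I_3}$ is rotation invariant. Such a law is determined by its one-dimensional margin, so it is uniform on the sphere of radius $\sqrt3$.

Consequently, the score vector $\boldsymbol X$ of $C_{I_4}$ satisfies $\sum_{i\ne l}X_i^2=3$ for $l=1,\dots,4$. This implies $X_1^2=1$, which contradicts the uniform distribution of $X_1$. ∎

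## 5 Conclusion and discussion

We showed that, unless $G$ is a normal variance mixture, a matrix of $G$-transformed rank correlation coefficients can determine any given score distribution to arbitrary accuracy, up to mixing with its reflection; see Theorem 1. A compatible matrix can thus contain assumptions on a pair of risks which are not visible in the entry for that pair.

Such assumptions can conflict. Two compatible matrices can always be merged along one shared variable, along three for Blomqvist's beta, and along any number for normal variance mixtures, and these bounds are exact; see Theorem 2. The value three also applies to Kendall's tau, which has the same compatible matrices as Blomqvist's beta. The same numbers decide whether low-dimensional models can be chosen from submatrices alone; see Theorem 3. This gives a further reason to prefer van der Waerden's coefficient when dependence is specified block by block.

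Several questions remain. The proof of Theorem 1 uses compactness and gives no bound on the dimension in terms of $\varepsilon$. We do not know whether Example 2 can be reduced to ten variables while keeping an overlap of two. It would also be interesting to find the merging number of Gini's gamma, which is a mixture of transformed rank correlation coefficients by Koike and Hofert (2020).

## A Proof of Lemma 1

We first separate the large coefficients from a Gaussian remainder, as in Kallenberg (1973), and then use the standard weighted branching argument for the smoothing transform.

Put $\phi(s)=\varphi(\sqrt{2s})$ for $s\ge0$. Then $|\phi|\le1$, $|1-\phi(s)|\le s$ and $\phi(s)=1-s+o(s)$. Hence the increasing function $r(x)=\sup_{0<s\le x}|\phi(s)-e^{-s}|/s$, with $r(0)=0$, tends to zero as $x\downarrow0$. For non-negative summable $(l_j)$, comparing the two products factor by factor gives
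$$\Bigl|\prod_j\phi(sl_j)-e^{-s\sum_jl_j}\Bigr|\le s\Bigl(\sum_jl_j\Bigr)\,r\Bigl(s\sup_jl_j\Bigr). \tag{12}$$

Let $b_{n1}\ge b_{n2}\ge\cdots$ be the ordered values of $T_{nj}^2$, followed by zeros, and let $V_n$ be their sum. Since $\mathbb EV_n=1$, the sequence $(V_n,b_{n1},b_{n2},\dots)$ is tight in the product topology. Let $(V,b_1,b_2,\dots)$ be a subsequential limit in distribution. It suffices to show that $b_1=1$ almost surely.

By Skorokhod's representation we may assume almost sure convergence. Fatou's lemma gives $\mathbb EV\le1$ and $b_0:=V-\sum_{j\ge1}b_j\ge0$. Apply (12) to the factors with $j>l$, using $b_{nj}\le V_n/j$, and let first $n\to\infty$ and then $l\to\infty$. This shows that $\prod_j\phi(sb_{nj})\to e^{-sb_0}\prod_{j\ge1}\phi(sb_j)$. By the hypothesis and bounded convergence,
$$\phi(s)=\mathbb E\Bigl(e^{-sb_0}\prod_{j\ge1}\phi(sb_j)\Bigr),\qquad s\ge0. \tag{13}$$

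Attach an independent copy $(b_j(v))_{j\ge0}$ of $(b_j)_{j\ge0}$ to every finite word $v$ over $\{1,2,\dots\}$. Define $L_\emptyset=1$ and $L_{vj}=L_vb_j(v)$, and put
$$A_q=\sum_{|v|<q}L_vb_0(v),\qquad \Lambda_q=A_q+\sum_{|v|=q}L_v,\qquad L_q^*=\sup_{|v|=q}L_v .$$
Since $\mathbb EV\le1$, induction gives $\mathbb E\Lambda_q\le1$. Iterating (13) gives
$$\phi(s)=\mathbb E\Bigl(e^{-sA_q}\prod_{|v|=q}\phi(sL_v)\Bigr).$$
If $L_q^*\to0$ in probability, then (12) and the tightness of $(\Lambda_q)$ give $\phi(s)=\lim_q\mathbb Ee^{-s\Lambda_q}=\mathbb Ee^{-s\Lambda}$ for a subsequential limit $\Lambda$. This would make $G$ a normal variance mixture. So $L_q^*$ does not tend to zero in probability.

Define a measure $\nu$ on $\mathbb R$, of total mass at most one, by
$$\nu(E)=\mathbb E\sum_{j\ge1:\,b_j>0}b_j\mathbf 1_{\{\log b_j\in E\}}.$$
By independence, $\mathbb E\sum_{|v|=q}L_v\mathbf 1_{\{\log L_v\in E\}}=\nu^{*q}(E)$. Markov's inequality gives, for $0<x<y$,
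$$\mathbb P(L_q^*>x)\le\mathbb P(\Lambda_q>y)+\mathbb P\bigl(L_v\in(x,y]\text{ for some }|v|=q\bigr)\le\frac1y+\frac1x\,\nu^{*q}([\log x,\log y]).$$

Unless $\nu$ is the unit mass at zero, $\nu^{*q}(E)\to0$ for every bounded interval $E$. This is clear if $\nu$ has mass less than one or is a unit mass at another point. For a non-degenerate probability measure it is the decay of the concentration function; see Petrov (1975, Chapter III). In each of these cases, letting $q\to\infty$ and then $y\to\infty$ would give $L_q^*\to0$ in probability. Therefore $\nu$ is the unit mass at zero.

It follows that $b_j\in\{0,1\}$ for all $j\ge1$ and that $N=\sum_{j\ge1}b_j$ has mean one. The words with $L_v=1$ thus form a critical Galton–Watson tree with offspring number $N$, and all other words have $L_v=0$. Unless $N=1$ almost surely, this tree dies out, and again $L_q^*\to0$. Hence $N=1$, and so $b_1=1$ almost surely. ∎
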